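# A Reflection Proof of Local Quadratic Convergence for the Iterative Trace Ratio Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shen, Diepold and Hüper showed that the Iterative Trace Ratio (ITR) scheme keeps its local quadratic convergence when the inner eigenvalue problem is replaced by one step of a quadratically convergent, smooth solver. We derive this theorem from one matrix identity and the Cauchy–Schwarz and triangle inequalities. The solver need only be quadratically convergent at the optimal parameter and locally Lipschitz in the parameter. As in the original algorithm and proof, the parameter is the trace quotient of the current iterate. The original statement prints a delayed update instead, for which we prove two-step quadratic convergence and show that one-step quadratic convergence fails.**

## I. INTRODUCTION

Linear discriminant analysis and related methods of dimensionality reduction select a subspace by maximizing a ratio of two traces. If a $k$-dimensional subspace of $\mathbb{R}^m$, $1\le k<m$, is represented by its orthogonal projector $P$, the cost function is the *trace quotient*

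$$f(P):=\frac{\operatorname{tr}(PA)}{\operatorname{tr}(PB)}, \tag{1}$$

with $A$ symmetric and $B$ symmetric positive definite.

The ITR scheme [2] alternates between setting $\eta=f(P)$ and maximizing $\operatorname{tr}(P(A-\eta B))$. With exact maximization it is Dinkelbach's method [3], which can be viewed as a Newton iteration [4]. It then converges quadratically under an eigenvalue gap condition [5], [6], and its values converge superlinearly without one [7]. Implementations based on the Lanczos method are analyzed in [8].

Following an argument of Hüper and Helmke [9], Shen, Diepold and Hüper [1, Theorem 3] showed that a single step of a quadratically convergent, smooth inner solver is enough. Theirs is the only proof of this general statement that we know. It computes the derivative of $f$ on the Graßmann manifold and obtains a fixed point from a lemma on the eigenvalue gap. The chain rule then shows that the iteration map has zero derivative at that point, and the rate follows by a Taylor argument that is left implicit.

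We keep the idea of [1] and [9] that the error in $\eta$ is of second order, but obtain it by comparing $P$ with its mirror image in the optimal subspace. The triangle inequality then finishes the proof. Tangent spaces, critical points, the eigenvalue gap, the chain rule and Taylor's theorem all drop out, and the convergence constant is explicit. The solver is assumed to converge quadratically at the optimal $\eta$ and to be locally Lipschitz in $\eta$. Continuous differentiability implies the latter.

Section II contains the matrix identity, and Section III applies it to $f$. The proof is complete with Theorem 1 in Section IV. The remaining material, including the examples of Section V, is not needed for that proof. It settles two points in the wording of [1, Theorem 3]: a shifted index, and the meaning of "differentiable".

## II. MATHEMATICAL PRELIMINARIES

Throughout, $\|\cdot\|$ denotes the Frobenius norm, and

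$$Gr(k,m):=\{P\in\mathbb{R}^{m\times m}\mid P=P^\top=P^2,\ \operatorname{tr}P=k\}.$$

For $P,P^*\in Gr(k,m)$ put

$$R:=2P^*-I,\qquad D:=P-P^*.$$

The matrix $R$ is symmetric and $R^2=I$, so the mirror image $RPR$ also lies in $Gr(k,m)$. Likewise $R+2D=2P-I$ has square $I$, which gives $RD+DR=-2D^2$. Multiplying on the left by $R$ and using $RP^*R=P^*$, we get

$$P+RPR=2P^*-2RD^2. \tag{2}$$

The description of subspaces by reflections and the symmetry $P\mapsto RPR$ are both standard, *cf.* [10], [11].

## III. ANALYSIS OF THE TRACE QUOTIENT

From now on $P^*$ is a global maximizer of $f$ on $Gr(k,m)$, and

$$\eta^*:=f(P^*),\qquad \Phi:=A-\eta^*B,\qquad K:=\frac{2\|\Phi\|}{k\,\lambda_{\min}(B)}.$$

*Lemma 1:* Every $P\in Gr(k,m)$ satisfies

$$0\le\eta^*-f(P)\le K\|P-P^*\|^2. \tag{3}$$

*Proof:* On $Gr(k,m)$ the linear function $\ell(X):=-\operatorname{tr}(\Phi X)$ takes the values

$$\ell(P)=\operatorname{tr}(PB)\,\bigl(\eta^*-f(P)\bigr)\ge0, \tag{4}$$

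and $\ell(P^*)=0$. By (2) and the Cauchy–Schwarz inequality,

$$\ell(P)\le\ell(P)+\ell(RPR)=2\operatorname{tr}(\Phi RD^2)\le2\|\Phi\|\,\|D\|^2.$$

Now divide by $\operatorname{tr}(PB)\ge k\lambda_{\min}(B)$. ■

Second order bounds of this kind are classical for Rayleigh quotients and Ritz values, *cf.* [12]. The reflection serves only to give a short algebraic derivation.

## IV. GENERAL ITR AND TWO VARIANTS

For $\eta\in\mathbb{R}$, let $s_\eta\colon Gr(k,m)\to Gr(k,m)$ be a solver, or one step of a solver, for the subproblem

$$\max_{P\in Gr(k,m)}\operatorname{tr}\bigl(P(A-\eta B)\bigr). \tag{5}$$

**Algorithm 1: General ITR with inner solver $s_\eta$**

Step 1: Choose $P_0\in Gr(k,m)$.

Step 2: For $i=0,1,2,\dots$, compute

$$\eta_i=f(P_i),\qquad P_{i+1}=s_{\eta_i}(P_i).$$

In [1] the solver is required to be quadratically fast and locally differentiable. We use only the following two bounds, with constants $C,L$, for all $(P,\eta)$ in a neighborhood of $(P^*,\eta^*)$:

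$$\|s_{\eta^*}(P)-P^*\|\le C\|P-P^*\|^2, \tag{6}$$

$$\|s_\eta(P)-s_{\eta^*}(P)\|\le L\,|\eta-\eta^*|. \tag{7}$$

By (4), the subproblem at $\eta^*$ has the same maximizers as $f$. So (6) is the quadratic convergence assumed in [1], required here at the single parameter $\eta^*$.

By the mean value inequality, (7) holds whenever $\partial s_\eta(P)/\partial\eta$ exists and is bounded near $(P^*,\eta^*)$. In particular it holds for every continuously differentiable solver. Differentiability without such a bound is discussed in Corollary 2 and Example 2.

We denote the errors by

$$e_i:=\|P_i-P^*\|,\qquad d_i:=|\eta_i-\eta^*|,\qquad E_i:=e_i+d_i.$$

*Theorem 1:* Assume (6) and (7). If the sequence $(P_i,\eta_i)$ of Algorithm 1 converges to $(P^*,\eta^*)$, then for all large $i$

$$e_{i+1}\le(C+LK)\,e_i^2,\qquad d_i\le Ke_i^2. \tag{8}$$

In particular $E_{i+1}=O(E_i^2)$, so the convergence is quadratic. Moreover, the sequence does converge to $(P^*,\eta^*)$ whenever $P_0$ is close enough to $P^*$.

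*Proof:* Lemma 1 gives $d_i\le Ke_i^2$. Hence (6) and (7) apply at $(P_i,\eta_i)$ as soon as $e_i$ is small, and the triangle inequality gives

$$e_{i+1}\le Ce_i^2+Ld_i. \tag{9}$$

This proves (8), and then $E_{i+1}\le e_{i+1}+Ke_{i+1}^2=O(E_i^2)$. If $e_0$ is small enough, the same inequalities give $e_{i+1}\le e_i/2$ for all $i$ by induction. ■

Algorithm 1 iterates the map $P\mapsto s_{f(P)}(P)$, which is the map analyzed in [1, (25)]. The recursion displayed in [1, (24)], however, reads

$$P_{i+1}=s_{\eta_i}(P_i),\qquad \eta_{i+1}=f(P_i),\qquad \eta_0=f(P_0), \tag{10}$$

with $f(P_i)$ in place of $f(P_{i+1})$. This appears to be a misprint, since Example 1 shows that (10) need not converge quadratically. The argument above gives the correct rate for this first variant.

*Corollary 1:* Assume (6) and (7). If the sequence (10) converges to $(P^*,\eta^*)$, then $E_{i+2}=O(E_i^2)$.

*Proof:* Inequality (9) still holds for large $i$, so $e_{i+1}=O(E_i)$. Lemma 1 now gives $d_{i+1}\le Ke_i^2$. Therefore

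$$E_{i+2}\le(C+K)e_{i+1}^2+LKe_i^2=O(E_i^2).\qquad ■$$

In the second variant, the solver converges quadratically with constants independent of $\eta$. If the maximizer is unique, as it is in the proof in [1], no differentiability is needed. The case $C=0$ below is the exact scheme, called EIG-ITR in [1].

*Corollary 2:* Let $P^*$ be the only maximizer of $f$. Suppose there are $C\ge0$ and $r>0$ such that, for each $\eta$ near $\eta^*$, some maximizer $P_\eta$ of (5) satisfies

$$\|s_\eta(P)-P_\eta\|\le C\|P-P_\eta\|^2\quad\text{whenever }\|P-P_\eta\|\le r.$$

Then the conclusions of Theorem 1 and Corollary 1 hold, with other constants, without assuming (7).

*Proof:* We start with the curvature bound of Vu and Lei [13, Lemma 4.2], whose proof we include. Choose an orthonormal basis in which $\Phi=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_1\ge\dots\ge\lambda_m$. Put $J:=\operatorname{diag}(I_k,0)$ and $\gamma:=\lambda_k-\lambda_{k+1}$. The diagonal entries $p_j\in[0,1]$ of any $P\in Gr(k,m)$ satisfy

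$$\sum_{j\le k}(1-p_j)=\sum_{j>k}p_j=\tfrac12\|P-J\|^2,$$

so $\operatorname{tr}(\Phi(J-P))\ge\frac{\gamma}{2}\|P-J\|^2$. By (4) and uniqueness, $J=P^*$. Also $\gamma>0$, since otherwise exchanging coordinates $k$ and $k+1$ would give a second maximizer.

Let $u:=\|P_\eta-P^*\|$. The optimality of $P_\eta$ in (5) yields

$$\tfrac{\gamma}{2}u^2\le\operatorname{tr}\bigl(\Phi(P^*-P_\eta)\bigr)\le(\eta-\eta^*)\operatorname{tr}\bigl(B(P^*-P_\eta)\bigr)\le|\eta-\eta^*|\,\|B\|\,u.$$

Thus $u\le2\|B\|\,|\eta-\eta^*|/\gamma$. Near $(P^*,\eta^*)$ it follows that

$$\|s_\eta(P)-P^*\|\le u+C\bigl(\|P-P^*\|+u\bigr)^2\le2C\|P-P^*\|^2+O(|\eta-\eta^*|).$$

This gives (9) with other constants, and (6) and (7) were used only through (9). ■

## V. EXAMPLES

Two examples show that the corrected index and some uniformity in $\eta$ are both needed. Take $m=2$, $k=1$ and

$$A=\begin{bmatrix}4&2\\2&2\end{bmatrix},\qquad B=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$

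Let $P(\theta)$ be the projector onto the span of $(\cos\theta,\sin\theta)^\top$. Then

$$f(P(\theta))=2-h(\theta),\qquad h(\theta):=\frac{2\sin^2\theta}{2+\sin2\theta},$$

and $h(\theta)\sim\theta^2$ as $\theta\to0$. So $\eta^*=2$, the unique maximizer is $P^*=P(0)$, and $\|P(\theta)-P^*\|=\sqrt2\,|\sin\theta|$.

For $\eta=2-\delta$, the objective in (5) equals $2\delta-1+\cos2\theta+\delta\sin2\theta$. It is maximal at $\theta=a(\delta):=\frac12\arctan\delta$. In both examples we write $P_i=P(\theta_i)$ and start from a small $\theta_0>0$.

*Example 1 (the delayed update):* Use the exact solver $s_{2-\delta}(P):=P(a(\delta))$, which is smooth. Recursion (10) becomes

$$\theta_1=a(h(\theta_0)),\qquad\theta_{i+2}=a(h(\theta_i)).$$

The $\theta_i$ are positive and tend to $0$, with $\theta_{i+2}\sim\theta_i^2/2$. Hence $\log(1/E_i)=O(2^{i/2})$, whereas quadratic convergence would force $\log(1/E_i)\ge c\,2^i$ for some $c>0$ and all large $i$. So (10) is not quadratically convergent, and the exponent in Corollary 1 is sharp.

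*Example 2 (differentiability without uniformity):* Let $\chi$ be a smooth function supported in $[\frac12,2]$ and equal to $1$ near $1$. For $(\theta,\delta)$ near the origin, replace the exact solver by

$$s_{2-\delta}(P(\theta)):=P\bigl(a(\delta)+b(\theta,\delta)\bigr),\qquad
b(\theta,\delta):=\begin{cases}\theta^{3/2}\chi(\delta/\theta^2),&\theta>0,\\0,&\theta\le0.\end{cases}$$

The function $b$ is smooth away from the origin. It is also differentiable at the origin, because $b=O(|\theta|^{3/2})$.

For $\delta\le0$ we have $b=0$. For small $\delta>0$ we have $b=0$ on $\theta<\sqrt{\delta/2}$, which is a neighborhood of $a(\delta)$. Each $s_\eta$ is therefore exact near its own maximizer, and in particular locally quadratically convergent.

Nevertheless, since $h(\theta)/\theta^2\to1$, Algorithm 1 gives

$$\theta_{i+1}=a(h(\theta_i))+\theta_i^{3/2}\sim\theta_i^{3/2},$$

which converges with order $3/2$ only. The hypotheses of [1, Theorem 3] must thus be read as including some uniformity in $\eta$. Theorem 1 covers the usual reading, a continuously differentiable solver, and Corollary 2 covers uniform quadratic convergence.
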